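# LIMITS OF PANEL UNIT ROOT TESTING UNDER NON-STATIONARY ERRORS

Claude

*Autonomous unpublished manuscript*

Karmakar and Wu (2017) proposed a bootstrap unit root test for vector series with non-stationary errors, and suggested extending it to unknown drifts and higher dimension. We determine how much power any such extension can guarantee. We observe $d$ independent series of length $n$, started at fixed values, with common root $\rho=e^{-c/n}$. The errors have more than four moments, dependence decaying with exponent $\chi$, and variance per unit time in $[\lambda,\Lambda]$, where $\lambda<\Lambda$. With unknown drifts, no test has worst-case power above its size when $c\le\log(\Lambda/\lambda)$, whatever the value of $d$. This constant is sharp as $n,d\to\infty$, and we find the order of the transition window. With unknown polynomial trends of degree $q$ and a stochastic part started at zero, the detection boundary for large $n,d$ is $c\asymp(d^{-1/2}+n^{-\chi})^{1/(2q+1)}$. For linear trends and $d=o(n^{2\chi})$ this is $d^{-1/6}$, against the known $d^{-1/4}$ for stationary errors. If the errors of the $d$ series also have a common law, the maximin power at $c=\theta d^{-1/6}$ tends to $\Phi(\theta^3/(24\sqrt5)-z_\alpha)$. Gaussian multiplier tests come arbitrarily close to this envelope.

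*Key Words and Phrases:* Incidental trends, Minimax testing, Multiplier bootstrap, Non-stationary multiple time series, Power envelope, Unit root testing

## 1. Introduction.

The purpose of pooling $d$ series in a unit root test is to gain power, and for stationary errors the gain is well understood. Write the common autoregressive root as $\rho=e^{-c/n}$. Moon, Perron and Phillips (2007, [11]) showed that Gaussian panels have non-trivial power at $c\asymp d^{-1/2}$. If each series has its own linear trend, the scale becomes $c=\theta d^{-1/4}$ and the power envelope is

$$\Phi\Big(\frac{\theta^2}{6\sqrt5}-z_\alpha\Big).\tag{1.1}$$

Serial correlation was added by the same authors (2014, [12]). For models without trends, see Becheri, Drost and van den Akker (2015, [2]) on heterogeneous roots and Wichert et al. (2019, [14]) on common factors.

Karmakar and Wu (2017, [6], Section 7) allow the law of the errors to change arbitrarily over time, subject to weak dependence and a lower bound on variances. They calibrate a unit root test by a Gaussian multiplier bootstrap, for two series without drift. They remark that any fixed dimension, and an unknown drift (their Comment 7.3), can be treated similarly. Their analysis concerns the null distribution. We ask what power can be guaranteed, by any test, over such a class of errors.

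Robustness to changing variances has been studied for a single series by Cavaliere and Taylor (2008, [4]) and Boswijk and Zu (2018, [3]). Robust panel tests were given by Westerlund (2014, [13]) and, with trends, by Herwartz, Maxand and Walle (2019, [5]). These panel papers analyse particular tests. The closest antecedent of our examples is due to Alvarez and Arellano (2022, [1]). They found that in short panels the moment conditions for $\rho$ can lose global identification when the error variance changes at a constant rate; see also Kruiniger (2026, [7]). We turn this phenomenon into sharp bounds for all tests.

### 1.1. *Main findings.*

The results hold for independent series whose errors satisfy (2.A)–(2.C) below. Power always means worst-case power over this class and over the deterministic terms.

In the drift model of [6], pooling cannot bring the detectable value of $c$ below $\log(\Lambda/\lambda)$. Every larger value is detectable as $n,d\to\infty$ (Theorem 3.1).

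With trends of degree $q$ and $d\le n^{2\chi}$, the detectable value for large $n,d$ is of order $d^{-1/(4q+2)}$ (Theorem 4.1). For linear trends this raises the lower bound $d^{-1/4}$ implied by (1.1) to $d^{-1/6}$, and the new bound is attained. The exponent $1/6$ appears in the analysis of one pooled $t$-test by Moon and Perron (2004, [10]). To our knowledge it has not appeared as a bound for all tests.

For linear trends, errors with a common law and $d=o(n^{2\chi})$, we also obtain the exact replacement for (1.1) (Theorem 5.1).

### 1.2. *Organization of the article.*

Section 2 describes the errors and the testing problem. Sections 3 and 4 treat drifts and trends. Section 5 gives the multiplier test and the power envelope. The proofs are collected in Section 6.

### 1.3. *Notation.*

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|Y\|_p=(E|Y|^p)^{1/p}$. The letter $Z$, with or without subscripts, denotes independent standard normal variables. Their distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The positive constants $C,C_0,C_1,\dots$, $c_1$, $n_0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the fixed parameters $p,\chi,K,\lambda,\Lambda,\alpha,q,L$ introduced below. The value of $C$ may change between occurrences.

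## 2. Functional dependence and the testing problem.

### 2.1. *The functional dependence measure.*

Let $e_i=(e_{i1},\dots,e_{id})^T$, $1\le i\le n$, where

$$e_{ik}=H_{ik}(\epsilon_{ik},\epsilon_{i-1,k},\dots).$$

For each $k$ the inputs $\epsilon_{ik}$, $i\in\mathbb Z$, are i.i.d. and may be vectors. Let $e_{ik}^{\{j\}}$ be obtained from $e_{ik}$ by replacing $\epsilon_{i-j,k}$ with an independent copy. Following Wu (2005, [15]), put

$$\delta_{j,p}(k)=\max_{i\le n}\|e_{ik}-e_{ik}^{\{j\}}\|_p,\qquad \Theta_{j,p}(k)=\sum_{l\ge j}\delta_{l,p}(k).$$

### 2.2. *General assumptions.*

Fix $p>4$, $\chi>0$, $0<\lambda<\Lambda$ and $K\ge2\sqrt\Lambda\,\|Z\|_p$, and put $\kappa=\Lambda/\lambda$. The errors are called *admissible* if the following hold.

**(2.A)** The $d$ input sequences are independent, and $Ee_{ik}=0$.

**(2.B)** $\Theta_{j,p}(k)\le K(j+1)^{-\chi}$ for all $j\ge0$ and all $k$.

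**(2.C)** $\lambda l\le \mathrm{Var}(\sum_{i=t+1}^{t+l}e_{ik})\le\Lambda l$ for all $0\le t<t+l\le n$ and all $k$.

These are the dependence and variance conditions of [6], imposed on each series. The upper bound in (2.C) follows from (2.B) for some $\Lambda$. We name this constant because its value matters. The condition on $K$ makes independent Gaussian errors with variances in $[\lambda,\Lambda]$ admissible.

### 2.3. *Models and criteria.*

We observe $X_0,\dots,X_n\in\mathbb R^d$, and $\rho=e^{-c/n}$ with $c\ge0$. The *drift model*, which is (7.1) of [6], is

$$X_i=\mu+\rho X_{i-1}+e_i,\qquad X_0=0.\tag{2.1}$$

Any other fixed $X_0$ can be subtracted from the data and absorbed into $\mu$. The *trend model* of degree $q\ge0$ is

$$X_i=\sum_{j=0}^q\beta_ji^j+U_i,\qquad U_i=\rho U_{i-1}+e_i,\qquad U_0=0.\tag{2.2}$$

The vectors $\mu,\beta_j\in\mathbb R^d$ are unknown. For $q=0$, subtracting $X_0$ gives the driftless model of [6].

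In either model, let $\mathcal H_0$ be the set of laws with $\rho=1$, and $\mathcal H_1(c)$ the set with $0<\rho\le e^{-c/n}$. Both sets allow all deterministic terms and all admissible errors. Fix $\alpha\in(0,1)$. With $\varphi$ ranging over randomized tests, define

$$R(c)=\inf_\varphi\Big\{\sup_{\mathcal H_0}E\varphi+\sup_{\mathcal H_1(c)}E(1-\varphi)\Big\},\qquad c^*=\inf\{c>0:R(c)\le\alpha\}.$$

The function $R$ is non-increasing. The equality $R(c)=1$ says that no test has worst-case power above its size.

## 3. Unit root testing with a drift.

**THEOREM 3.1.** *Consider model (2.1) under (2.A)–(2.C).*

*(i) For all $n,d\ge1$ and $0<c\le\log\kappa$, we have $R(c)=1$. This remains true if the errors are known to be independent and Gaussian.*

*(ii) For $n,d\ge n_0$,*

$$c^*-\log\kappa\ \asymp\ \eta_{n,d}:=\max\{d^{-1/4},\,n^{-\chi/(2+\chi)},\,n^{-1/2}\}.\tag{3.1}$$

**COMMENT 3.2.** Part (i) is an exact Gaussian form of the identification failure in [1], and it covers the case $d=2$ of [6]. Part (ii) says that nothing else obstructs testing in the limit. The drifts used in (i) are only of order $n^{-1/2}$. Thus, if the variance may change by a factor of two over the sample, no number of series guarantees power against $\rho=2^{-1/n}$.

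## 4. Unit root testing with polynomial trends.

**THEOREM 4.1.** *Consider model (2.2) under (2.A)–(2.C). For $n,d\ge n_0$,*

$$c^*\asymp\big(d^{-1/2}+n^{-\chi}\big)^{1/(2q+1)}.\tag{4.1}$$

The upper bound uses two statistics. Fix an integer $L\ge\max(3q+2,7)$, and put

$$M=\lfloor n/L\rfloor,\qquad m=M-\lfloor M/L\rfloor,\qquad D_j=X_{(j-1)M+m}-X_{(j-1)M}\quad(1\le j\le L).$$

The $D_j$ are increments over blocks separated by gaps. For a set $A\subset\{1,\dots,L\}$ with $q+1$ elements, write the divided difference of a sequence $f$ as

$$A[f]=\sum_{i\in A}a_i^Af_i,\qquad a_i^A=\prod_{j\in A\setminus\{i\}}(i-j)^{-1}.$$

It vanishes on polynomials of degree less than $q$. With $N=\lfloor n/(q+1)\rfloor$, define

$$T=\max_{A\cap B=\emptyset}\frac{|A[D]^TB[D]|}{md},\qquad V=\sum_{j=0}^{q+1}(-1)^j\binom{q+1}{j}X_{jN}.\tag{4.2}$$

Neither statistic depends on the trend. We reject when $T$ is large or $|V|$ is small.

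**COMMENT 4.2.** Lower bounds persist when the class of errors is enlarged, so ours also apply when contemporaneous correlation is allowed. The upper bounds in (3.1) and (4.1) use independence of the series only through Lemma 6.1(iii). They therefore hold for any correlated panels that satisfy that inequality.

## 5. A Gaussian multiplier test and the power envelope.

Let $q=1$. For $2\le i<j\le L-2$, put $(x,y,z)=(i-2,\ j-i-1,\ L-2-j)$ and

$$w_{ij}=w_{ji}=y(y-1)-2y(x+z)+2xz.\tag{5.1}$$

All other $w_{ij}$, including the diagonal ones, are zero. The test $\varphi_L$ is as follows.

1. Reject if $|V|^2<\lambda Nd/2$ or $T>d^{-1/2}\log d$.
2. Otherwise compute $\xi_k=m^{-1}\sum_{i,j}w_{ij}D_{ik}D_{jk}$ for each series $k$.
3. Reject if $\sum_k\xi_k$ exceeds the $(1-\alpha)$-quantile of $\sum_kZ_k\xi_k$ given the data. This quantile is $z_\alpha(\sum_k\xi_k^2)^{1/2}$.

**THEOREM 5.1.** *Consider model (2.2) with $q=1$ under (2.A)–(2.C). Restrict both hypotheses to panels whose $d$ error sequences have a common law. Let $\pi(c)$ be the supremum of $\inf_{\mathcal H_1(c)}E\varphi$ over tests with $\sup_{\mathcal H_0}E\varphi\le\alpha$. If $n,d\to\infty$ and $d=o(n^{2\chi})$, then for every $\theta>0$,*

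$$\pi(\theta d^{-1/6})\to\Phi\Big(\frac{\theta^3}{24\sqrt5}-z_\alpha\Big).\tag{5.2}$$

*Moreover, for each sufficiently large fixed $L$, the size of $\varphi_L$ tends to $\alpha$ and*

$$\liminf\ \inf_{\mathcal H_1(\theta d^{-1/6})}E\varphi_L\ge\Phi(\gamma_L\theta^3-z_\alpha)\quad\text{for every }\theta>0,\tag{5.3}$$

*where $\gamma_L\to1/(24\sqrt5)$ as $L\to\infty$.*

**COMMENT 5.2.** The least favourable errors are independent and Gaussian. Their variance is smooth and changes by a relative amount $O(d^{-1/6})$ over the whole sample. Hence the passage from (1.1) to (5.2) occurs for every $\kappa>1$, and the constant does not depend on $\kappa$. Against one fixed variance profile a test may do better.

**COMMENT 5.3.** The condition $d=o(n^{2\chi})$ is needed. The proof of Theorem 4.1 gives $\pi(c)=\alpha$ for $c\le n^{-\chi/3}/C$. So (5.2) fails for small $\theta$ if $d/n^{2\chi}$ stays away from zero.

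## 6. Proofs.

For $a\in\mathbb R^n$, let $S(a)=\sum_ia_ie_i$, with coordinates $S_k(a)$. The first lemma is standard; compare [15] and Liu and Lin (2009, [9]).

**LEMMA 6.1.** *For admissible errors and integers $g\ge1$ the following hold.*

*(i) $\|S_k(a)\|_p\le C|a|$. Replacing every $e_{ik}$ by $E(e_{ik}\mid\epsilon_{i-g,k},\dots,\epsilon_{ik})$ changes $S_k(a)$ by at most $C|a|g^{-\chi}$ in $\mathcal L_p$.*

*(ii) Let $a,b\in[-1,1]^n$, with the support of $a$ to the left of that of $b$. Then*

$$|ES_k(a)S_k(b)|\le C\nu,\qquad \nu:=\sum_{j=1}^nj^{-\chi}.$$

*If the supports are at distance at least $g$, and that of $b$ has at most $l$ points, the bound $Clg^{-\chi}$ also holds.*

*(iii) For fixed $x,y\in\mathbb R^d$ and $a,b\in\mathbb R^n$,*

$$\mathrm{Var}\{(x+S(a))^T(y+S(b))\}\le C\big(d|a|^2|b|^2+|x|^2|b|^2+|y|^2|a|^2\big).$$

PROOF. Drop the index $k$. Let $\mathcal G_t=\sigma(\epsilon_t,\epsilon_{t+1},\dots)$ and $e_i^{(j)}=E(e_i|\mathcal G_{i-j})-E(e_i|\mathcal G_{i-j+1})$. Then $e_i=\sum_{j\ge0}e_i^{(j)}$ and $\|e_i^{(j)}\|_p\le\delta_{j,p}$.

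For fixed $j$ these variables are reverse martingale differences in $i$. Burkholder's inequality gives $\|\sum_ia_ie_i^{(j)}\|_p\le C|a|\delta_{j,p}$. Summing over $j\ge0$, or over $j>g$, proves (i).

By orthogonality, $|Ee_ie_{i+h}|\le\sum_j\delta_{j,p}\delta_{j+h,p}$. The sum of these bounds over $h\ge g$ is at most $K^2g^{-\chi}$. Summing over the support of $b$ proves (ii). Part (iii) follows from (i), Hölder's inequality and independence of the series. □

Below, "with high probability" means with probability at least $1-C/d$. By (i), (iii) and Chebyshev's inequality, $|S(a)|^2\le Cd|a|^2$ with high probability. In particular, for each $i$ the vector $U_i=\sum_{t\le i}\rho^{i-t}e_t$ satisfies

$$|U_i|^2\le Cd\min(n,\,1+n/c)\quad\text{with high probability.}\tag{6.1}$$

The next lemma is the time inversion property of Brownian motion.

**LEMMA 6.2.** *Let $0<\rho<1$ and $s>0$. Put $Y_0=\sqrt{s/(1-\rho)}\,Z_0$ and $Y_i=\rho Y_{i-1}+\sqrt{s\rho^i}\,Z_i$. Then the increments $Y_i-Y_{i-1}$ are independent $N(0,s\rho^{i-1})$ variables.*

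PROOF. By induction, $EY_i^2=s\rho^i/(1-\rho)$. For $i\le j$ it follows that $EY_iY_j=\rho^{j-i}EY_i^2=EY_j^2$. This is the covariance of a Brownian motion sampled at the decreasing times $s\rho^i/(1-\rho)$. □

We need two covariance formulas for a single series $U$ with $U_0=0$ and independent errors of variances $\omega_i$. Since $U_i-U_{i-1}=e_i-(1-\rho)U_{i-1}$, its increments have covariance $\mathrm{diag}(\omega)+\Omega(\omega)$, where

$$\Omega(\omega)_{ij}=-(1-\rho)\rho^{|i-j|-1}\omega_{i\wedge j}\mathbf 1_{i\ne j}+(1-\rho)^2\sum_{t<i\wedge j}\rho^{i+j-2-2t}\omega_t.\tag{6.2}$$

This expression is linear in $\omega$, and we use it for $\omega$ of either sign.

In Lemma 6.2 we have $Y_i=\rho^iY_0+U_i$, with $Y_0$ independent of $U$. So for $\omega_i=s\rho^i$ the increments of $U$ have covariance

$$\mathrm{diag}(s\rho^{i-1})-s(1-\rho)\phi\phi^T,\qquad\phi_i=\rho^{i-1}.\tag{6.3}$$

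**LEMMA 6.3.** *There is a constant $\tau_0>0$ with the following property. Let $v\in[\lambda,\Lambda]^n$, and let $J$ be an interval of $l$ indices. Let $\Omega$ be symmetric and zero outside $J\times J$, with $|\Omega_{ij}|\le u$ and $lu\le\tau_0$. Put $\Gamma=\mathrm{diag}(v)+\Omega$.*

*(i) The total variation distance between $N(0,\Gamma)^{\otimes d}$ and $N(0,\mathrm{diag}(v))^{\otimes d}$ is at most $C\sqrt d\,lu$.*

*(ii) If $lu\le\tau_0l^{-\chi}$ and $v_i\in[\lambda+lu,\Lambda-lu]$ on $J$, then $N(0,\Gamma)^{\otimes d}$ is the law of admissible errors.*

PROOF. Take $\tau_0\le\lambda/16$. The eigenvalues $t_j$ of $\mathrm{diag}(v)^{-1/2}\Omega\,\mathrm{diag}(v)^{-1/2}$ satisfy $\sum t_j^2\le(lu/\lambda)^2$. So $\Gamma$ is positive definite, and the Kullback–Leibler divergence is

$$\frac d2\sum_j\{t_j-\log(1+t_j)\}\le d(lu/\lambda)^2.$$

Pinsker's inequality gives (i).

For (ii), let $(g_{ij})$ be the lower Cholesky factor of $\Gamma$. It is diagonal outside $J\times J$. We claim that $|g_{ij}|\le4u/\sqrt\lambda$ for $i>j$. Suppose this holds in the columns before $j$. Then for $i\ge j$,

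$$\sum_{t<j}|g_{it}g_{jt}|\le16lu^2/\lambda\le u.$$

Hence $g_{jj}^2\ge\lambda-2u\ge\lambda/4$, and $|g_{ij}|\le2u/g_{jj}\le4u/\sqrt\lambda$ for $i>j$. The claim follows by induction.

For $e_i=\sum_jg_{ij}Z_j$ we now have $\delta_{0,p}\le K/\sqrt2$, $\Theta_{1,p}\le Clu$, and $\Theta_{l,p}=0$. This gives (2.B) if $\tau_0$ is small. For an interval $I$, the variance of $\sum_Ie_i$ differs from $\sum_Iv_i$ by at most $lu\,\#(I\cap J)$. This gives (2.C). □

**PROOF of Theorem 3.1.**

*Part (i).* For each series independently, take $Y$ from Lemma 6.2 with $s=\Lambda$. Put $X_i=Y_i-Y_0$ and $\mu=-(1-\rho)Y_0$. Given $\mu$, the data follow (2.1) with error variances $\Lambda\rho^i$. Unconditionally they form a driftless random walk with error variances $\Lambda\rho^{i-1}$.

Both sets of variances lie in $[\lambda,\Lambda]$ when $c\le\log\kappa$. A mixture of laws in $\mathcal H_1(c)$ therefore belongs to $\mathcal H_0$, and $R(c)=1$.

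*Lower bound in (ii).* Let $c=\log\kappa+\eta$, where $\eta=\tau\eta_{n,d}$ and $\tau$ is a small constant. For large $n$ we have $\eta\ge1/n$. Keep the prior on $\mu$ from (i), and raise the error variances to $\Lambda\rho^i+\omega_i$, where

$$\omega_i=\{\lambda(1+\eta)-\Lambda\rho^i\}_+\le2\lambda\eta.$$

These errors are admissible. The vector $\omega$ is supported on a terminal interval $J$ of length $l\le2\eta n/c+1\le C\eta n$.

By Lemma 6.2 and (6.2), the increments of each series under the mixture are $N(0,\mathrm{diag}(v)+\Omega(\omega))$, where $v_i=\Lambda\rho^{i-1}+\omega_i$. Lemma 6.3 applies with $u=C\eta/n$, so that $lu\le C\eta^2$. On $J$ we have

$$\lambda(1+\eta)\le v_i\le\lambda(1+\eta)+\Lambda c/n,$$

which gives the margins required in Lemma 6.3(ii). There are now three cases.

- If $\eta_{n,d}=d^{-1/4}$, Lemma 6.3(i) gives $R(c)\ge1-C\tau^2>\alpha$.
- If $\eta_{n,d}=n^{-\chi/(2+\chi)}$, then $l^{1+\chi}u\le C\tau^{2+\chi}\le\tau_0$. By Lemma 6.3(ii) the mixture belongs to $\mathcal H_0$, so $R(c)=1$.
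- If $\eta_{n,d}=n^{-1/2}$, we use the following construction instead.

Add independent noise $\zeta_i$ to the data in part (i). Take $\zeta_i\sim N(0,\sigma^2)$ for $i>n/2$ and $\zeta_i=0$ otherwise. The mixture and the random walk still have the same law. Their errors are, respectively,

$$\sqrt{\Lambda\rho^i}Z_i+\zeta_i-\rho\zeta_{i-1}\qquad\text{and}\qquad\sqrt{\Lambda\rho^{i-1}}Z_i+\zeta_i-\zeta_{i-1}.$$

Choose the constant $\sigma$ so small that (2.B) holds and $3\sigma^2\le\Lambda(1-\kappa^{-1/3})$. Intervals ending by time $n/2$ satisfy (2.C) as before. For any other interval, the noise adds between $\sigma^2$ and $3\sigma^2$ to the variance.

The last $Z$-term of such an interval has variance at most $\Lambda\kappa^{-1/3}$, so the upper bound in (2.C) holds. The lower bound holds because

$$\sum_i(\lambda-\Lambda\rho^i)_+\le Cn\eta^2=C\tau^2\le\sigma^2.$$

Thus both error sequences are admissible and $R(c)=1$.

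*Upper bound in (ii).* Let $\eta=C_4\eta_{n,d}$. In this proof only, put $N=\lfloor n/2\rfloor$, $m=\lfloor\tau\eta n\rfloor$ and $\ell=m/n$. The constants are chosen in the order $C_0,C_1,c_1,C_2,\tau,C_3,C_4,n_0$. We may assume $\eta\le1$, $c_1\ell\le1$ and $1\le m\le n/4$. Define

$$F=X_n-X_{n-m},\qquad P_1=X_m-X_{n-2m}+X_{n-3m},\qquad P_2=-X_{n-3m},$$

and $t=C_3md(d^{-1/2}+m^{-\chi})$. Reject if any of the following occurs:

(a) $|X_{2N}-2X_N|^2>5\Lambda Nd$;

(b) $|X_{2N}-X_N|^2<\lambda Nd/2$;

(c) $|X_n|^2\le C_1nd$ and $\max(P_1^TF,\ c_1\ell P_2^TF)>t$.

*Under the null hypothesis*, the statistic in (a) has mean at most $4\Lambda Nd$ and variance at most $CN^2d$. The statistic in (b) has mean at least $N^2|\mu|^2+\lambda Nd$, and its variance is at most $CN$ times its mean. So (a) and (b) have probability at most $C/d$.

If $|\mu|^2>C_2d/n$, then $|X_n|^2>C_1nd$ with high probability, which excludes (c). Otherwise each of $F,P_1,\ell P_2$ has the form $x+S(a)$ with $|x|^2\le Cmd$ and $|a|^2\le Cm$. Both products in (c) then have variance at most $Cm^2d$. Since $EP_1=0$ and $(EP_2)^TEF\le0$, Lemma 6.1(ii) bounds their means above by $Cdm^{1-\chi}$. For large $C_3$, (c) has probability at most $\alpha/4$.

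*Under an alternative* with $c\ge\log\kappa+\eta$, write $X_i=(\rho^i-1)y+U_i$, where $y=-\mu/(1-\rho)$. The mean of $X_{2N}-2X_N$ is $(1-\rho^N)^2y$, and $1-\rho^N\ge1-\kappa^{-1/3}$. By (6.1), (a) occurs with high probability if $|y|^2>C_0nd$.

So assume $|y|^2\le C_0nd$. With high probability we then have $|X_n|^2\le C_1nd$ and

$$|X_{2N}-X_N|^2\le Cnd\,(e^{-2c/3}+1/n+1/c).$$

Hence (b) occurs with high probability if $c\ge c_1$.

It remains to treat $c\le c_1$. Put $r=\rho^m$ and $G_s=\sum_{i=s+1}^{s+m}\rho^{s+m-i}e_i$. Direct substitution gives

$$Q:=P_1+(1-r)P_2=G_0-G_{n-3m},\qquad F=G_{n-m}-(1-r)(\rho^{n-m}y+U_{n-m}).$$

By Lemma 6.1(i) and (2.C), $E|G_s|^2/(md)$ lies in $[\lambda-C\ell,\Lambda+C\ell]$. By Lemma 6.1(ii), for $s\le n-2m$,

$$EG_s^TU_{n-m}=\rho^{n-2m-s}E|G_s|^2+O(d\nu).$$

Checking $\chi<1$, $\chi=1$ and $\chi>1$ separately shows that $\nu\le Cn\eta_{n,d}^2$. Also $\Lambda e^{-c}-\lambda\le-\lambda\eta/2$. For small $\tau$ and large $C_4$ we obtain

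$$d^{-1}EQ^TU_{n-m}\le m(\Lambda e^{-c}-\lambda+C\ell)+C\nu\le-\lambda\eta m/4.$$

Since $1-r\ge\ell\log\kappa/2$ and $EQ=0$, Lemma 6.1 yields

$$EQ^TF\ge md\,(\ell\eta/C-Cm^{-\chi}),\qquad\mathrm{Var}(Q^TF)\le Cm^2d.$$

The ratio $\ell\eta/(d^{-1/2}+m^{-\chi})$ can be made as large as we wish by increasing $C_4$. Then $Q^TF>2t$ with probability at least $1-\alpha/4$. As $0\le1-r\le c_1\ell$, this event implies the second inequality in (c). The two error probabilities sum to at most $\alpha/2+C/d\le\alpha$. □

We turn to model (2.2). Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ whose kernel consists of the polynomials of degree less than $q$. The next lemma is the Hunt–Stein argument; see Lehmann and Romano (2005, [8]).

**LEMMA 6.4.** *Let $Y^0,Y^1$ be the $n\times d$ matrices of increments of $U$ under one law in $\mathcal H_0$ and one in $\mathcal H_1(c)$. For every test $\varphi$ and every $\tau>0$ there is a test $\varphi'$ with*

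$$E\varphi'(\Pi Y^0)\le\sup_{\mathcal H_0}E\varphi+\tau,\qquad E\varphi'(\Pi Y^1)\ge\inf_{\mathcal H_1(c)}E\varphi-\tau.$$

PROOF. Set $\beta_0=0$ and regard $\varphi$ as a function of the increments. Draw the matrix $b$ of trend increments, independently of the errors, from a centred isotropic Gaussian law on $(\ker\Pi)^d$.

Given $Y^j$, the laws of $b+Y^j$ and $b+\Pi Y^j$ differ by a shift within this space. By dominated convergence, the total variation distance between their unconditional laws tends to zero as the variance of $b$ grows. Take $\varphi'(y)=E\varphi(b+y)$ with that variance large. □

The following algebraic lemma is the source of the exponent $2q+1$ in the upper bound.

**LEMMA 6.5.** *Let $1/2\le r<1$ and $h_1,\dots,h_{L-1}\in\mathbb R$. With $A,B$ as in (4.2), put*

$$Q(A,B)=\sum_{i\in A,\,j\in B}a_i^Aa_j^B\,r^{i\vee j}h_{i\wedge j},\qquad\Delta=\max_{A\cap B=\emptyset}|Q(A,B)|,$$

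*and $h^*=r^{-q-1}h_{q+1}$. Then*

$$\max_{q+1\le i\le L-q-1}|h_i-h^*r^i|\le C\Delta,\qquad(1-r)^{2q}|h^*|\le C\Delta.$$

PROOF. Let $f_j=r^j$. By the mean value theorem for divided differences, $|B[f]|\asymp(1-r)^q$ for every $B$. If $B=\{L-q,\dots,L\}$ and $A$ is disjoint from it, then $Q(A,B)=A[h]B[f]$. Hence

$$|A[h]|\le C\Delta(1-r)^{-q}\qquad\text{for all }A\subset\{1,\dots,L-q-1\}.\tag{6.4}$$

For $q+2\le l\le L-q-1$, take

$$A=\{1,\dots,q\}\cup\{l\},\qquad B=\{l-1\}\cup\{L-q+1,\dots,L\}.$$

The only pair $(i,j)\in A\times B$ with $i>j$ is $(l,l-1)$. Therefore

$$Q(A,B)=A[h]B[f]+a_l^Aa_{l-1}^Br^{l-1}(rh_{l-1}-h_l).$$

By (6.4), $|h_l-rh_{l-1}|\le C\Delta$. Iterating proves the first assertion.

For $A=\{q+1,\dots,2q+1\}$, that assertion gives $A[h]=h^*A[f]+O(\Delta)$. Applying (6.4) once more proves the second. □

Let $I_j=((j-1)M,(j-1)M+m]$ be the $j$th block, and let $\tilde D_j$ be the increment of $U$ over it. Put $v_j=E|S(\mathbf 1_{I_j})|^2/(md)$, which lies in $[\lambda,\Lambda]$.

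**LEMMA 6.6.** *There are constants $c_1,L_0$, independent of $L$, such that the following hold in model (2.2) for fixed $L\ge L_0$ and $n\ge n_0$.*

*(i) The event $|V|^2<\lambda Nd/2$ has probability at most $C/d$ if $c=0$, and at least $1-C/d$ if $c\ge c_1$.*

*(ii) Let $0\le c\le c_1$ and $r=\rho^M$. There are numbers $h_i$, all zero if $c=0$, such that*

$$E\tilde D_i^T\tilde D_j/(md)=r^jh_i+O(n^{-\chi})\qquad(i<j).$$

*As $c\to0$ and $n\to\infty$, they satisfy $h_i=-(cm/n)(v_i+o(1))$.*

*(iii) For $0\le c\le c_1$, the corresponding quantity $\Delta$ of Lemma 6.5 (zero if $c=0$) satisfies*

$$\|T-\Delta\|_2\le C(d^{-1/2}+n^{-\chi}),\qquad\Delta\ge c^{2q+1}/C.$$

PROOF. If $c=0$, then $V$ is a combination of $q+1$ adjacent block sums of length $N$, with non-zero integer coefficients. So $E|V|^2\ge d(\lambda N-C\nu)$ and $\mathrm{Var}|V|^2\le Cdn^2$, where $\nu=o(n)$. For large $c$ use (6.1). This proves (i).

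For $i<j$ we have

$$\tilde D_j=-(1-\rho^m)r^{j-1-i}U_{iM}+S(b),$$

with $b\in[-1,1]^n$ supported after time $iM$. The weights of $\tilde D_i$ lie in $[-1,1]$ and vanish after time $iM-(M-m)$. Since $M-m\asymp n$, Lemma 6.1(ii) gives the first formula in (ii), with

$$h_i=-(1-\rho^m)r^{-i-1}\bar v_i,\qquad\bar v_i=E\tilde D_i^TU_{iM}/(md).$$

On $[1,iM]$, the weights of $\tilde D_i$ are within $c/L$ of $\mathbf 1_{I_i}$, and those of $U_{iM}$ are within $ic/L$ of $1$. Lemma 6.1 therefore gives

$$|\bar v_i-v_i|\le C(i^2c/L+\nu/m),$$

with $C$ independent of $L$. This completes (ii).

Each product in $T$, divided by $md$, has mean $Q(A,B)+O(n^{-\chi})$ and variance $O(1/d)$. This proves the first bound in (iii).

For the second, choose $L_0$ so large that $r\ge1/2$ and $\bar v_{q+1}\ge\lambda/2$ for all $c\le c_1$ and large $n$. Then $|h^*|\ge c/C$ and $1-r\ge c/C$, and Lemma 6.5 applies. □

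**PROOF of Theorem 4.1.** For the upper bound, reject if $|V|^2<\lambda Nd/2$ or $T>C_1(d^{-1/2}+n^{-\chi})$. By Lemma 6.6 and Chebyshev's inequality, the error probabilities sum to at most $\alpha$ whenever $c^{2q+1}\ge C_2(d^{-1/2}+n^{-\chi})$, provided $C_1,C_2,n_0$ are large.

For the lower bound, let $s=(\lambda+\Lambda)/2$ and $c\le\tau$, with $\tau$ small. Take independent Gaussian errors with variances $s\rho^i$. Subtract from $\phi_i=e^{-c(i-1)/n}$ its Taylor polynomial of degree $q-1$ in $i-1$, and call the remainder $\psi_i$. For $q=0$, put $\psi=\phi$. Then $\Pi\psi=\Pi\phi$ and $|\psi_i|\le c^q$.

By (6.3), the projected increments of each series are $N(0,\Pi\Gamma\Pi)$, where

$$\Gamma=\mathrm{diag}(s\rho^{i-1})-s(1-\rho)\psi\psi^T.$$

Lemma 6.3 applies with $l=n$ and $lu=sc^{2q+1}$. Its margin condition holds for small $\tau$.

If $c\le\tau d^{-1/(4q+2)}$, take independent null errors with variances $s\rho^{i-1}$. Lemmas 6.3(i) and 6.4 give $R(c)\ge1-C\tau>\alpha$.

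If $c\le\tau n^{-\chi/(2q+1)}$, Lemma 6.3(ii) allows null errors with law $N(0,\Gamma)$. The two projected laws then coincide, and Lemma 6.4 gives $R(c)=1$. □

**PROOF of Theorem 5.1.**

*The weights.* Summing over non-negative integers with $x+y=l$, we have $\sum y(y-1)=2\binom{l+1}3=2\sum xy$ and $\sum x=\sum y$. As (5.1) is symmetric in $x$ and $z$, it follows that

$$\sum_{j<i}w_{ij}=\sum_{j>i}w_{ij}=0\qquad\text{for every }i.\tag{6.5}$$

For $2\le i<j\le L-2$ we have $w_{ij}/L^2=W(i/L,j/L)+O(1/L)$, with an absolute constant. Here $W$ is the symmetric function on $[0,1]^2$ given for $u\le t$ by

$$W(u,t)=y^2-2y(x+z)+2xz,\qquad(x,y,z)=(u,\,t-u,\,1-t).$$

Equivalently,

$$W(u,t)=6(u\wedge t)-8ut+(3u^2-2u)+(3t^2-2t).\tag{6.6}$$

The integral of $W$ in either variable is zero. On the triangle $u\le t$, the monomial $x^iy^jz^l$ has integral $i!\,j!\,l!/(i+j+l+2)!$. This gives

$$\iint_{[0,1]^2}W^2=\frac2{45},\qquad\iint_{[0,1]^2}W(u,t)\,ut\,du\,dt=-\frac1{180}.\tag{6.7}$$

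*No test exceeds the envelope.* Let $c=\theta d^{-1/6}$ and $s=(\lambda+\Lambda)/2$, and put

$$\omega_i=-\tfrac34sc^2\,i/n.$$

Take independent Gaussian errors with variances $s\rho^i+\omega_i$ under the alternative, and $s\rho^{i-1}+\omega_i$ under the null. Both are admissible for large $d$. Let $\Sigma$ be the diagonal covariance matrix of the null increments.

By (6.2) and (6.3), the projected increments under the alternative have covariance $\Pi(\Sigma+\Omega)\Pi$, where

$$\Omega=\Pi\{\Omega(\omega)-s(1-\rho)\psi\psi^T\}\Pi,\qquad\psi_i=\rho^{i-1}-1.$$

The matrix in braces has diagonal entries $O(c^3/n)$. Uniformly in $i\ne j$, its other entries are

$$\frac{sc^3}n\Big\{\frac34\,\frac{i\wedge j}n-\frac{ij}{n^2}+o(1)\Big\}.$$

The projections remove row and column means. By (6.6), for $i\ne j$,

$$\Omega_{ij}=\frac{sc^3}{8n}\{W(i/n,j/n)+o(1)\},$$

while $\Omega_{ii}=O(c^3/n)$. By (6.7), the eigenvalues $t_j$ of $\Sigma^{-1/2}\Omega\Sigma^{-1/2}$ satisfy $d\sum t_j^2\to\theta^6/1440$. In particular $\max|t_j|\to0$.

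Under $N(0,\Sigma)^{\otimes d}$, the log-likelihood ratio of $N(0,\Sigma+\Omega)^{\otimes d}$ is distributed as

$$\frac12\sum_{k=1}^d\sum_{j=1}^n\Big\{\frac{t_j}{1+t_j}Z_{jk}^2-\log(1+t_j)\Big\}.$$

By Lyapunov's theorem this converges to $N(-\sigma^2/2,\sigma^2)$, where $\sigma^2=\theta^6/2880$. The Neyman–Pearson lemma and Le Cam's third lemma bound the limiting power of tests of asymptotic level $\alpha$ by $\Phi(\sigma-z_\alpha)$.

Apply this bound to the tests $\varphi'(\Pi\,\cdot)$ of Lemma 6.4, with $\tau\to0$. Since $\sqrt{2880}=24\sqrt5$, the upper limit of $\pi(\theta d^{-1/6})$ is at most the right side of (5.2).

*The size of $\varphi_L$.* By (6.5), $\xi_k$ does not depend on the trend. The $\xi_k$ are i.i.d., and $\|\xi_k\|_{p/2}\le C$ with $p/2>2$.

Consider any sequence of laws with $c=0$ or $c\to0$. Apply Lemma 6.1(i) with $g=M-m$. It shows that the variables $\tilde D_{jk}/\sqrt m$, $j\le L$, are within $o(1)$ in $\mathcal L_p$ of independent centred variables with variances $v_j+o(1)$. Since $w_{ii}=0$,

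$$E\xi_k\to0,\qquad E\xi_k^2=2\sum_{i,j}w_{ij}^2v_iv_j+o(1).\tag{6.8}$$

Lyapunov's theorem and the law of large numbers give

$$\frac{\sum_k(\xi_k-E\xi_k)}{(\sum_k\xi_k^2)^{1/2}}\Rightarrow N(0,1),\qquad\frac{\sum_k\xi_k^2}{d\,E\xi_1^2}\to1\ \text{ in probability}.\tag{6.9}$$

If $c=0$, then $E\xi_k=O(n^{-\chi})=o(d^{-1/2})$. By Lemma 6.6, Step 1 rejects with probability tending to zero. So the rejection probability tends to $\alpha$ along every sequence of null laws.

*The power of $\varphi_L$.* Take any sequence of alternatives with $c\ge\theta d^{-1/6}$. By Lemma 6.6, Step 1 rejects with probability tending to one if $c\ge c_1$. The same holds if $c<c_1$ and $\Delta\ge2d^{-1/2}\log d$. Passing to subsequences, we may therefore assume

$$c^3/C\le\Delta<2d^{-1/2}\log d.$$

Then $c\to0$, $\Delta=o(c)$ and $c\Delta=o(d^{-1/2})$.

Lemma 6.5 gives $h_i=h^*r^i+O(\Delta)$ for $2\le i\le L-2$. By Lemma 6.6(ii), it follows that $v_i=v_2+o(1)$ for these $i$, and that $h^*\sim-(cm/n)v_2$.

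By (6.5), $\sum_{j>i}w_{ij}r^j=O(c)$. Using (6.5) once more,

$$
\begin{aligned}
E\xi_k&=2\sum_{i<j}w_{ij}r^jh_i+O(n^{-\chi})\\
&=h^*\sum_{i,j}w_{ij}(r^i-1)(r^j-1)+O(c\Delta+n^{-\chi}).
\end{aligned}
$$

Now $r^i-1\sim-ic/L$ and $m/n\to(1-1/L)/L$. Together with (6.8), this yields

$$\frac{\sqrt d\,E\xi_k}{(E\xi_k^2)^{1/2}}=(\gamma_L+o(1))\sqrt d\,c^3+o(1),\qquad\gamma_L=-\frac{(1-1/L)\sum_{i,j}ij\,w_{ij}}{L^3\,(2\sum_{i,j}w_{ij}^2)^{1/2}}.$$

By Riemann sums and (6.7),

$$\gamma_L\to\frac{1/180}{(4/45)^{1/2}}=\frac1{24\sqrt5}\qquad\text{as }L\to\infty.$$

In particular $\gamma_L>0$ for large $L$. Since $\sqrt d\,c^3\ge\theta^3$, (6.9) proves (5.3).

Finally, run $\varphi_L$ at a nominal level $\alpha'<\alpha$, so that its size is eventually at most $\alpha$. Letting $\alpha'\uparrow\alpha$ and $L\to\infty$ in (5.3) gives the matching lower limit in (5.2). □
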